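\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\bS}{\bm{S}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ci}{\mathsf{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mmse}{mmse}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Monotonicity of the Mutual Information in Matrix Denoising with General Rotationally Invariant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
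In a channel with additive non-Gaussian noise, amplifying the input can reduce the mutual information. We prove that this never happens for large rectangular matrices with rotationally invariant signal and noise, whatever their spectra and aspect ratio, under a Fisher information bound on the noise. More generally, the asymptotic mutual information strictly increases whenever the gaps between the squared singular values of the signal, including the gap to zero, are widened. Even for Gaussian noise this covers maps outside the entropic Kneser--Poulsen theorem, and for square matrices the condition is sharp. We also find a substitute for the I-MMSE relation. The derivative of the information and the error of the optimal rotational invariant estimator are both explicit integrals of one function with values in $[0,1]$. Their ratio is bounded by constants that depend only on the noise and coincide in the Gaussian case.
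\end{abstract}

\section{Introduction}
In additive matrix denoising, a signal $\bS\in\bR^{N\times M}$ is to be recovered from
\begin{equation}
\bY=\sqrt\lambda\,\bS+\bZ .\label{model}
\end{equation}
We take $\bS$ and $\bZ$ independent, each with a law invariant under left and right multiplication by orthogonal matrices. Their singular values are of order one, $N\le M$, and $N/M\to\alpha\in(0,1]$.

Pourkamali and Macris \cite{PM,PM2} derived the optimal rotational invariant estimator (RIE) for this model with arbitrary noise, extending the symmetric case \cite{Bun} and the Gaussian rectangular case \cite{Troiani}. Their study of the mutual information is restricted to Gaussian noise, where the I-MMSE relation \cite{GSV} shows that it increases with the signal-to-noise ratio (SNR) $\lambda$. This leaves a basic question: \emph{for general noise, does a stronger signal carry more information?}

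For scalars the answer is no. Let $S$ and $Z$ be independent random signs, and add a very small Gaussian to $Z$. The information is close to one bit at $\lambda=1/4$ and close to half a bit at $\lambda=1$. Data processing excludes this when the noise is self-decomposable, that is, equal in law to each of its scaled-down copies plus an independent term, but this is a strong restriction. The known formula for the derivative of the information in non-Gaussian noise \cite{GSV2} has no definite sign.

Several monotonicity results are close to our question. For Gaussian noise, Aishwarya and Li \cite{AL} proved the entropic Kneser--Poulsen theorem: applying a Euclidean contraction to the input cannot increase the information. For model \eqref{model} with Gaussian noise, He et al.\ \cite{He} proved that the optimal shrinkage function is nondecreasing, and that $\lambda$ times its error increases with $\lambda$. Free entropy is known to increase along normalized free convolution powers \cite{Shl,ST}. Gribinski \cite{Grib} showed by interlacing that the discriminant of a real-rooted polynomial grows along finite free addition. This is a polynomial precursor, in the symmetric setting, of our statement on the SNR; further finite free inequalities are in \cite{GSS}. For finite-rank rectangular signals in rotationally invariant noise, see \cite{Chen}.

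We show that the answer for \eqref{model} is yes, for every noise spectrum and every aspect ratio, and that amplification is only one of many deformations of the signal with this property. The main tool is a sign inequality for rectangular resolvents (Lemma~\ref{sign}). The same inequality gives a relation between information and estimation error for general noise.

\textit{Organization}: Section~\ref{results} states the results. Section~\ref{resolvent} sets up the resolvent relation and proves the sign inequality. Section~\ref{mono} proves monotonicity, Section~\ref{comp} computes the derivative of the information and the MMSE, and Section~\ref{examples} gives examples. The appendices pass from finite matrices to the limit.

\textit{Notation}: $\mu_A$ is the limiting empirical singular value distribution (ESD) of $\bm A$, and $\rho_A$ is its image under $x\mapsto x^2$. The rectangular free convolution \cite{BG} is $\boxplus_\alpha$. For a law $\mu$ on $\bR_+$, $\bar\mu$ is its symmetrization and
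\[
\tilde\mu=\alpha\bar\mu+(1-\alpha)\delta_0 .
\]
Terms with a factor $1-\alpha$ are omitted when $\alpha=1$. A measure and its density share one symbol. An odd function acts on a matrix through its singular values. $\bC^+$ is the open upper half-plane.

\section{Main Results}\label{results}
\subsection{Preliminaries}
The Stieltjes and Hilbert transforms are
\[
\cG_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad \sH[\mu](x)=\frac1\pi\,{\rm p.v.}\!\int\frac{d\mu(x')}{x-x'} .
\]

\begin{assumption}\label{A1}
The ESDs of $\bS$ and $\bZ$ converge weakly in probability to compactly supported laws. Every moment of their operator norms is bounded in $N$.
\end{assumption}

This is assumed throughout. Some smoothness of the noise is needed for the information to be finite.

\begin{assumption}\label{A2}
$\bZ$ has a density $P_Z$ with Fisher information $J(\bZ)=\bE\|\nabla\ln P_Z(\bZ)\|_F^2\le CN^3$.
\end{assumption}

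This holds for densities proportional to $\exp(-N\Tr V(\bZ\bZ^T))$ with $V$ a confining polynomial. It also holds for any invariant noise once independent Gaussian entries of variance $\epsilon/N$ are added, however small $\epsilon>0$ is.

The rectangular free entropy \cite{Voi,BG2} of a law $\mu$ on $\bR_+$ is, up to normalization,
\begin{equation}
\chi(\mu)=\iint\ln|x-x'|\,d\bar\mu(x)\,d\tilde\mu(x')
=\frac\alpha2\iint\ln|x^2-x'^2|\,d\mu\,d\mu+(1-\alpha)\int\ln x\,d\mu .\label{chi}
\end{equation}
The next proposition is the expected link between classical and free entropy. It is only a tool here, and the appendices prove it by standard methods.

\begin{proposition}\label{limit}
Under Assumption~\ref{A2}, $\mu_Y=\mu_{\sqrt\lambda S}\boxplus_\alpha\mu_Z$ has a density, and for every signal
\begin{equation}
\frac{\pi^2}{3}\int\mu_Y(x)^3dx\le4C,\qquad(1-\alpha)^2\int\frac{d\mu_Y(x)}{x^2}\le C .\label{reg}
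\end{equation}
Moreover,
\begin{equation}
\cI_S(\lambda):=\lim_{N\to\infty}\frac1{NM}I(\bS;\bY)=\chi(\mu_Y)-\chi(\mu_Z).\label{info}
\end{equation}
\end{proposition}

\subsection{Monotonicity of the Mutual Information}
Write $\mu_S\preceq\mu_{S'}$ if $\rho_S$ is the image of $\rho_{S'}$ under a nondecreasing $1$-Lipschitz map $T$ with $T(0)=0$. In words, each gap between quantiles of the spectrum of $\bS'\bS'^T$, and its distance from the origin, is at least as large as the corresponding one for $\bS\bS^T$.

\begin{theorem}[\textbf{Monotonicity}]\label{main}
Let $\alpha\in(0,1]$ and $\mu_S\preceq\mu_{S'}$. For every compactly supported $\mu_Z$,
\begin{equation}
\chi(\mu_S\boxplus_\alpha\mu_Z)\le\chi(\mu_{S'}\boxplus_\alpha\mu_Z).\label{ineq}
\end{equation}
For every noise satisfying Assumption~\ref{A2} and every $\lambda>0$,
\[
\cI_S(\lambda)<\cI_{S'}(\lambda)\qquad\text{unless }\mu_S=\mu_{S'} .
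\]
In particular, $\cI_S$ is strictly increasing in $\lambda$ whenever $\mu_S\ne\delta_0$.
\end{theorem}

For example, clipping or soft-thresholding the singular values of the signal never increases the information. As another example, among signals for which $\rho_S$ has density at most $1/c$, the uniform law on $[0,c]$ is the least informative, for all noises at once. To see this, take $T(x)=c\,\rho_S([0,x])$.

Merely making every singular value larger is not enough. For square matrices, the Lipschitz condition on the \emph{squared} singular values is exactly the right one.

\begin{theorem}[\textbf{Sharpness}]\label{sharp}
Let $T:\bR_+\to\bR_+$ be nondecreasing and $C^1$, with $T(0)=0$. Suppose that replacing the singular values $\sigma$ of the signal by $\sqrt{T(\sigma^2)}$ never increases $\cI$, for any signal and any noise satisfying the assumptions. Then
\[
T'(x)^\alpha\,\big(T(x)/x\big)^{1-\alpha}\le1\qquad\text{for all }x>0 .
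\]
For $\alpha=1$, $T$ therefore has this property if and only if it is $1$-Lipschitz.
\end{theorem}

For $\alpha<1$ the necessary and sufficient conditions differ, and we do not determine the exact class of maps.

\subsection{Information and MMSE for General Noise}
Let
\begin{equation}
\mmse(\lambda)=\inf_f\lim_{N\to\infty}\frac1N\bE\|\bS-f(\bY)\|_F^2=\int x^2d\mu_S-\int\xi^{*2}\,d\mu_Y ,\label{mmse}
\end{equation}
where $f$ ranges over odd bounded continuous functions and the odd function $\xi^*$ is the optimal shrinkage function (see Section~\ref{operators}). This is the error of the optimal RIE, which \cite{PM} identifies with the limit of the Bayes MMSE. Our statements concern \eqref{mmse} and do not use that identification.

Define a positive symmetric measure $\nu_Y$, of mass $\int x^2d\mu_Y$, by the Nevanlinna representation
\[
\cG_{\nu_Y}(z)=z-\frac1{\cG_{\bar\mu_Y}(z)} .
\]
Its absolutely continuous part has density $\bar\mu_Y(x)/|\cG_{\bar\mu_Y}(x+\ci0)|^2$. Define $\nu_Z$ from $\mu_Z$ in the same way.

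\begin{theorem}[\textbf{Information and MMSE}]\label{pair}
For each $\lambda>0$ there is a function $p=p_\lambda$ with $0\le p\le1$ such that
\begin{equation}
\lambda\mmse(\lambda)=\int p\,(1-p)\,d\nu_Y .\label{mmse-p}
\end{equation}
Under Assumption~\ref{A2}, for $\tilde\mu_Y$-almost every $x$,
\begin{equation}
p(x)=\sqrt\lambda\ {\rm p.v.}\!\int\frac{\xi^*(x)-\xi^*(x')}{x-x'}\,d\bar\mu_Y(x').\label{p}
\end{equation}
Moreover, $\cI_S$ is then locally absolutely continuous, and for almost every $\lambda$,
\begin{equation}
2\lambda\,\cI_S'(\lambda)=\int p\,d\tilde\mu_Y .\label{info-p}
\end{equation}
\end{theorem}

Thus $0\le\cI_S'(\lambda)\le1/(2\lambda)$. For non-Gaussian noise, $\sqrt\lambda\,\xi^*$ can be negative or decreasing (Section~\ref{examples}). By \eqref{p}, its average secant slope from almost any point of the spectrum nevertheless lies in $[0,1]$.

\begin{corollary}[\textbf{Two-sided I-MMSE relation}]\label{two}
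Under Assumption~\ref{A2}, let $0\le v_-\le v_+$ satisfy $v_-\tilde\mu_Z\le\alpha\nu_Z\le v_+\tilde\mu_Z$. Then for every signal and almost every $\lambda$,
\[
\frac{2v_-}{\alpha}\,\cI_S'(\lambda)\le\mmse(\lambda)\le\frac{2v_+}{\alpha}\,\cI_S'(\lambda).
\]
Each inequality needs only the corresponding half of the hypothesis.
\end{corollary}

\subsection{Gaussian Noise}
For Gaussian entries of variance $1/N$, the Marchenko--Pastur equation can be written as $z-1/\cG_{\bar\mu_Z}=\cG_{\tilde\mu_Z}/\alpha$, that is, $\alpha\nu_Z=\tilde\mu_Z$. Corollary~\ref{two} then holds with $v_\pm=1$ and is the I-MMSE relation. Conversely, $v_-=v_+$ forces this equation up to scale.

Theorem~\ref{main} has content even in this case. The choice $T(x)=(x-c)_+$ maps $\sigma$ to $\sqrt{(\sigma^2-c)_+}$, which has unbounded slope. The resulting matrix map is not a contraction, so \cite{AL} does not apply. Nor can any processing of the output reproduce this map for all inputs, since processing contracts relative entropies, which are proportional to squared distances between inputs.

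\section{Resolvent Relation and a Sign Inequality}\label{resolvent}
In this section $\sqrt\lambda$ is absorbed into $\bS$.

\subsection{Limiting Operators}\label{operators}
Replace each $N\times M$ matrix $\bm A$ by $\left[\begin{smallmatrix}0&\bm A\\ \bm A^T&0\end{smallmatrix}\right]$. By \cite{BG}, with \cite{CS} for the orthogonal group, the joint moments of the signal, the noise and the two block projections converge to those of bounded self-adjoint elements $s,n,e_1,e_2$ of a tracial von Neumann algebra $(\mathcal A,\tau)$. The elements $s$ and $n$ are free with amalgamation over $\mathcal D={\rm span}(e_1,e_2)$.

Put $y=s+n$ and $\tau_j(a)=\tau(e_ja)/\tau(e_j)$. The laws of $y$ under $\tau_1$ and $\tau_2$ are $\bar\mu_Y$ and $\tilde\mu_Y$. We write
\[
g_1=\cG_{\bar\mu_Y},\qquad g_2=\cG_{\tilde\mu_Y}=\alpha g_1+\frac{1-\alpha}z .
\]
If $a$ is an odd real function of $s$ or of $n$, its conditional expectation given $y$ is $\xi_a(y)$, with $\xi_a$ odd and $|\xi_a|\le\|a\|$. Since $\tau_1(af(y))$ is real for real $f$, traciality gives
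\begin{equation}
\tau_1\big(af(y)\big)=\int\xi_af\,d\bar\mu_Y,\qquad
\Lambda_a(z):=\tau_1\big(a(z-y)^{-1}\big)=\int\frac{\xi_a(x)\,d\bar\mu_Y(x)}{z-x}.\label{Lambda}
\end{equation}
Expanding the square proves the second equality in \eqref{mmse}, with $\sqrt\lambda\,\xi^*=\xi_s$. This view of denoising is developed in \cite{FNS} for the self-adjoint model.

\subsection{Resolvent Relation}
We use the subordination theorem for freeness with amalgamation \cite{Voi2,BMS}, which extends \cite{Biane}. It provides analytic maps $\omega_1,\omega_2:\bC^+\to\bC^+$ such that the conditional expectation of $(z-y)^{-1}$ onto the algebra generated by $s$ and $\mathcal D$ is
\[
(\omega_1e_1+\omega_2e_2-s)^{-1}=(\omega_2e_1+\omega_1e_2+s)(w-s^2)^{-1},\qquad w=\omega_1\omega_2 .
\]
This is the resolvent relation that \cite{PM} obtains with replicas. If $a=v(s)$ with $v$ odd and $\sigma v(\sigma)=\varphi(\sigma^2)$, taking traces gives
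\begin{equation}
g_1=\omega_2\!\int\frac{d\rho_S(x)}{w-x},\qquad
g_2=\omega_1\!\int\frac{d\big(\alpha\rho_S+(1-\alpha)\delta_0\big)(x)}{w-x},\qquad
\Lambda_a=\int\frac{\varphi(x)\,d\rho_S(x)}{w-x}.\label{sub}
\end{equation}
The same holds for the noise, with maps $\omega_1^Z,\omega_2^Z$. Taking $\varphi(x)=x$ gives $\omega_1g_1=1+\Lambda_s$, $\omega_2g_2=1+\alpha\Lambda_s$ and $\omega_1^Zg_1=1+\Lambda_n$. Since $zg_1=1+\Lambda_s+\Lambda_n$, we obtain
\begin{equation}
\omega_1+\omega_1^Z=z+\frac1{g_1},\qquad \omega_2=z-\frac{\alpha\Lambda_n}{g_2}.\label{rel}
\end{equation}

\subsection{The Sign Inequality}
\begin{lemma}\label{sign}
Let $\omega_1,\omega_2\in\bC^+$. Let $\varphi$ be nondecreasing on the support of $\rho_S$, with values in $[0,K]$, $K>0$. Then the quantities in \eqref{sub} satisfy
\[
-\im(\Lambda_a\overline{g_1})\ge\frac{\im\omega_2}{K}|\Lambda_a|^2,\qquad
-\im(\Lambda_a\overline{g_2})\ge\frac{\alpha\im\omega_1}{K}|\Lambda_a|^2 .
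\]
\end{lemma}
\begin{proof}
For $0\le r<K$, let $E_r=\{\varphi>r\}$ and $F_r=\int_{E_r}(w-x)^{-1}d\rho_S(x)$. Then $\Lambda_a=\int_0^KF_r\,dr$. Split the integral defining $g_1$ over $E_r$ and its complement:
\[
-\im(F_r\overline{g_1})=\im\omega_2\,|F_r|^2+\int_{x\in E_r}\int_{x'\notin E_r}
\frac{-\im\big[\overline{\omega_2}(\bar w-x)(w-x')\big]}{|w-x|^2\,|w-x'|^2}\,d\rho_S(x')\,d\rho_S(x).
\]
We have $(\bar w-x)(w-x')=|w-x'|^2-(x-x')(w-x')$ and $\overline{\omega_2}\,w=|\omega_2|^2\omega_1$. The numerator is therefore
\[
\im\omega_2\,|w-x'|^2+(x-x')\big(|\omega_2|^2\im\omega_1+x'\im\omega_2\big).
\]
It is nonnegative because $x\ge x'\ge0$. Thus $-\im(F_r\overline{g_1})\ge\im\omega_2|F_r|^2$. Integrating over $r$ and using Cauchy--Schwarz gives the first bound.

For the second, exchange $\omega_1$ and $\omega_2$. The part of the measure on $E_r$ now has weight $\alpha$. The extra atom at $0$ is placed in the second term, where again $x'=0\le x$.
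\end{proof}

\section{Proof of Monotonicity}\label{mono}
\subsection{Variation of the Entropy}
For $\eta>0$, define $\chi_\eta$ by replacing $\ln|x|$ with $\ell_\eta(x)=\ln|x+2\ci\eta|$ in the first expression of \eqref{chi}. By monotone convergence, $\chi_\eta\downarrow\chi$ as $\eta\downarrow0$.

\begin{lemma}\label{variation}
Let $s_\theta$ be a norm-$C^1$ path of odd functions of a fixed signal, and let $a=\dot s_\theta$ be an odd function of $s_\theta$. Let $\mu_\theta$ be the singular value law of $y=s_\theta+n$. Then
\begin{align}
\frac{d}{d\theta}\chi_\eta(\mu_\theta)
&=\iint\ell_\eta'(x-x')\,\xi_a(x)\,d\bar\mu_\theta(x)\,d(\tilde\mu_\theta+\alpha\bar\mu_\theta)(x')\label{var1}\\
&=-\frac1{2\pi}\int_\bR\im\big[\Lambda_a\,(\overline{g_2}+\alpha\overline{g_1})\big](u+\ci\eta)\,du .\label{var2}
\end{align}
\end{lemma}
\begin{proof}
For a polynomial $f$,
\[
\frac d{d\theta}\int f\,d\bar\mu_\theta=\int f'\xi_a\,d\bar\mu_\theta .
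\]
For even $f$ this follows by differentiating $\tau_1(f(y))$ and using \eqref{Lambda}. For odd $f$ both sides vanish. Approximate $\ell_\eta(x-x')$ by polynomials in $C^1$ on a compact square. Since $\ell_\eta'$ is odd and the atom $(1-\alpha)\delta_0$ does not move, we get \eqref{var1}.

By residues,
\[
\im\int_\bR\frac{du}{(u+\ci\eta-x)(u-\ci\eta-x')}=\im\frac{2\pi\ci}{x'-x+2\ci\eta}=-2\pi\,\ell_\eta'(x-x').
\]
Fubini's theorem now gives \eqref{var2}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
The order $\preceq$ is preserved when both signals are scaled, so take $\lambda=1$. For $\theta\in[0,1]$, let
\[
T_\theta(x)=(1-\theta)T(x)+\theta x,\qquad f_\theta(\sigma)={\rm sign}(\sigma)\sqrt{T_\theta(\sigma^2)},\qquad s_\theta=f_\theta(s').
\]
This path goes from a signal with law $\mu_S$ to $s'$. Since $\theta x\le T_\theta(x)\le x$, it is norm-continuous on $[0,1]$ and norm-$C^1$ on $(0,1]$.

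For $\theta>0$, $T_\theta$ is an increasing bijection of $\bR_+$. Hence $a=\dot s_\theta$ is an odd function of $s_\theta$, and its function $\varphi$ in \eqref{sub} is given by
\[
\varphi\big(T_\theta(x)\big)=\tfrac12\big(x-T(x)\big).
\]
Because $T$ is $1$-Lipschitz and $T(0)=0$, $\varphi$ is nonnegative and nondecreasing. Its maximum $K$ on the spectrum does not depend on $\theta$. We may assume $\mu_S\neq\mu_{S'}$, so that $K>0$. Lemmas~\ref{sign} and~\ref{variation} give
\begin{equation}
\chi_\eta(\mu_1)-\chi_\eta(\mu_0)\ge\frac{\alpha}{2\pi K}\int_0^1\!\!\int_\bR\Big[(\im\omega_1+\im\omega_2)\,|\Lambda_a|^2\Big](u+\ci\eta)\,du\,d\theta\ \ge\ 0 .\label{lower}
\end{equation}
Letting $\eta\downarrow0$ proves \eqref{ineq}.

Now impose Assumption~\ref{A2}. By Proposition~\ref{limit}, each $\mu_\theta$ has a density and finite entropy, and $n\ne0$. By Fatou's lemma, strict inequality follows if, for each $\theta>0$, the integrand in \eqref{lower} has a positive limit on a set of $u$ of positive measure.

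All the functions involved have finite boundary values almost everywhere. As $z\to\infty$,
\[
z^2\Lambda_a(z)\to\tfrac12\int\big(x-T(x)\big)d\rho_{S'}(x)>0,\qquad z^2\Lambda_n(z)\to\int x\,d\rho_Z(x)>0 .
\]
So neither function is identically zero, and by Privalov's uniqueness theorem their boundary values are nonzero almost everywhere.

At almost every $u$ with $\bar\mu_\theta(u)>0$ we have $\im(1/g_1)>0$. By \eqref{rel}, either $\im\omega_1>0$ or $\im\omega_1^Z>0$ there. In the second case, \eqref{rel} and Lemma~\ref{sign} applied to the noise give
\[
\im\omega_2\ge\frac{-\alpha\im(\Lambda_n\overline{g_2})}{|g_2|^2}\ge\frac{\alpha^2\,|\Lambda_n|^2\im\omega_1^Z}{\|n\|^2\,|g_2|^2}>0 .
\]
The limit is positive in both cases, and \eqref{info} yields $\cI_S<\cI_{S'}$. To compare two values $\lambda<\lambda'$, take $T(x)=\lambda x/\lambda'$. \hfill$\square$

\subsection{Proof of Theorem~\ref{sharp}}
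Let $\mu^\epsilon$ be the limiting ESD of Gaussian noise of variance $\epsilon/N$. For compactly supported $\mu$,
\begin{equation}
\chi(\mu\boxplus_\alpha\mu^\epsilon)\to\chi(\mu)\qquad(\epsilon\downarrow0).\label{weak}
\end{equation}
Indeed, $\chi=\inf_\eta\chi_\eta$ is upper semicontinuous. Also $\chi(\mu\boxplus_\alpha\mu^\epsilon)\ge\chi(\mu)$, by \eqref{ineq} applied to $\delta_0\preceq\mu^\epsilon$.

Suppose the stated condition fails at $x_0$, and let $\rho_S$ be uniform on a short interval around $x_0$. By \eqref{chi}, applying $T$ changes the finite quantity $\chi(\mu_S)$ by
\[
\frac\alpha2\iint\ln\frac{T(x)-T(x')}{x-x'}\,d\rho_S\,d\rho_S+\frac{1-\alpha}2\int\ln\frac{T(x)}x\,d\rho_S .
\]
This is positive if the interval is short enough. By \eqref{info} and \eqref{weak}, $T$ then increases the information in weak Gaussian noise, a contradiction. Sufficiency for $\alpha=1$ is Theorem~\ref{main}. \hfill$\square$

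\section{Computation of the MMSE and of the Derivative}\label{comp}
\subsection{The MMSE}
Apply Lemma~\ref{sign} with $\varphi(x)=x$ to the signal and to the noise. It shows that $\Lambda_s/g_1$ and $\Lambda_n/g_1$ have nonpositive imaginary part on $\bC^+$. Both are $O(1/z)$ at infinity, so they are Stieltjes transforms of finite positive measures. Their sum is $z-1/g_1=\cG_{\nu_Y}$. Hence there is a function $p$ with values in $[0,1]$ such that
\begin{equation}
\frac{\Lambda_s}{g_1}=\cG_{p\,\nu_Y},\qquad\frac{\Lambda_n}{g_1}=\cG_{(1-p)\nu_Y},\qquad\int p\,d\nu_Y=\tau_1(s^2).\label{split}
\end{equation}
This is a rectangular form of the Boolean decomposition of free convolution \cite{Len}.

Let $y$ act by left multiplication on the completion of $\mathcal Ae_1$ for the inner product $\langle a,b\rangle=\tau_1(b^*a)$. Both $se_1$ and $ye_1$ are orthogonal to the unit vector $e_1$. Let $y_0$ be the compression of $y$ to $e_1^\perp$. The Schur complement formula reads
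\[
(z-y)^{-1}e_1=g_1(z)\big[e_1+(z-y_0)^{-1}ye_1\big].
\]
So the cyclic space of $y$ at $e_1$ is the orthogonal sum of $\bC e_1$ and the cyclic space of $y_0$ at $ye_1$. Pairing the formula with $ye_1$ shows that $\nu_Y$ is the spectral measure of $y_0$ at $ye_1$. Pairing it with $se_1$ gives
\[
\big\langle(z-y_0)^{-1}ye_1,\,se_1\big\rangle=\cG_{p\,\nu_Y}(z).
\]
The projection of $se_1$ on the cyclic space of $y$ at $e_1$ is therefore $p(y_0)ye_1$. By \eqref{Lambda}, it is also $\xi_s(y)e_1$. Comparing norms gives $\int\xi_s^2\,d\mu_Y=\int p^2d\nu_Y$. Together with \eqref{mmse} and \eqref{split}, this proves \eqref{mmse-p}.

\subsection{The Derivative of the Information}
Impose Assumption~\ref{A2}. At almost every $x$ with $\bar\mu_Y(x)>0$, Stieltjes inversion in \eqref{split} and the Plemelj formulae give
\begin{equation}
p(x)=\frac{\im(\Lambda_s\overline{g_1})}{\im g_1}(x+\ci0)=\pi\,\xi_s(x)\,\sH[\bar\mu_Y](x)-\pi\,\sH[\xi_s\bar\mu_Y](x).\label{pH}
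\end{equation}
If $\alpha<1$, then $g_1(\ci\eta)\sim-\ci\eta\int x^{-2}d\mu_Y$ as $\eta\downarrow0$, by \eqref{reg}. So $\nu_Y$ has an atom at $0$, and
\begin{equation}
p(0)=\lim_{\eta\downarrow0}\frac{\Lambda_s(\ci\eta)}{\ci\eta\,g_1(\ci\eta)-1}=\int\frac{\xi_s(x)}x\,d\bar\mu_Y(x).\label{p0}
\end{equation}
These two identities prove \eqref{p}.

Next use \eqref{var1} along the dilation path, with parameter $t=\sqrt\lambda$, so that $t\dot s=s$. As $\eta\downarrow0$, $\ell_\eta'*\bar\mu_Y\to\pi\sH[\bar\mu_Y]$ in $L^2(\bR)$, with norm at most $\pi\|\bar\mu_Y\|_2$. Also $|\ell_\eta'(x)|\le1/|x|$. The bounds \eqref{reg} are uniform in $t$ and $\xi_s/t$ is bounded, so dominated convergence applies to \eqref{var1} integrated over $t$. Thus $\chi(\mu_Y)$ is absolutely continuous in $t$, and almost everywhere
\[
t\frac d{dt}\chi(\mu_Y)=\int\xi_s(x)\Big(2\alpha\pi\,\sH[\bar\mu_Y](x)+\frac{1-\alpha}x\Big)d\bar\mu_Y(x)
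=\alpha\int p\,d\bar\mu_Y+(1-\alpha)\,p(0).
\]
The last step uses \eqref{pH}, \eqref{p0} and the antisymmetry of $\sH$. This is \eqref{info-p}, and Theorem~\ref{pair} is proved. \hfill$\square$

\subsection{Proof of Corollary~\ref{two}}
Since $\cG_{\bar\mu_Z}(z)=z\,\cG_{\rho_Z}(z^2)$, the definition of $\nu_Z$ is equivalent to
\[
1-\frac1{w\,\cG_{\rho_Z}(w)}=\int\frac{d\nu_Z(x)}{w-x^2},\qquad w\notin\bR_+ .
\]
Take $w=\omega_1^Z\omega_2^Z$ and set $k(x)=(\omega_2^Z-x^2/\omega_1^Z)^{-1}$. Then \eqref{sub}, written for the noise, becomes
\[
\frac{\Lambda_n}{g_1}=\int k\,d\nu_Z,\qquad g_2=\int k\,d\tilde\mu_Z .
\]
We have $\im k(x)<0$ for all real $x$. The hypothesis therefore gives, on $\bC^+$,
\[
v_-|\im g_2|\le\alpha\,|\im(\Lambda_n/g_1)|\le v_+|\im g_2| .
\]
By \eqref{split} and Stieltjes inversion, $v_-\tilde\mu_Y\le\alpha(1-p)\nu_Y\le v_+\tilde\mu_Y$. Integrate $p$ against these measures and use \eqref{mmse-p} and \eqref{info-p}. \hfill$\square$

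\section{Examples}\label{examples}
\subsection{Orthogonal Signal and Noise}
Let $N=M$, and let $\bS$ and $\bZ$ be Haar orthogonal. This is the matrix version of the random signs in the introduction. The noise has no density, but \eqref{ineq} and \eqref{mmse-p} apply and can be checked directly.

The law $\rho_Y$ is the arcsine law on $[(1-\sqrt\lambda)^2,(1+\sqrt\lambda)^2]$. Hence $\chi(\mu_Y)=\frac14\ln\lambda$, with no dip at $\lambda=1$. The identity $\sqrt\lambda(\bS\bY^T+\bY\bS^T)=\bY\bY^T+(\lambda-1)\bm I$ gives
\[
\sqrt\lambda\,\xi^*(x)=\frac{x^2+\lambda-1}{2x}.
\]
Near the lower spectral edge, this is negative if $\lambda<1$ and decreasing if $\lambda>1$. Still, \eqref{pH} gives $p=\frac12$ on the whole spectrum. The measure $\nu_Y$ has mass $1+\lambda$. For $\lambda\ne1$, a part $|\lambda-1|$ of this mass sits at $0$, where $p\in\{0,1\}$. So \eqref{mmse-p} gives $\mmse(\lambda)=\frac12\min(1,1/\lambda)$, in agreement with \eqref{mmse}.

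\subsection{Uniform Noise}
The simulations in \cite{PM} use $\alpha=1$ and $\mu_Z$ uniform on $[0,2]$. Here $\cG_{\bar\mu_Z}(z)=\frac14\ln\frac{z+2}{z-2}$, which has no zeros off $[-2,2]$ and has modulus at least $\pi/4$ on $(-2,2)$. Hence $\nu_Z=|\cG_{\bar\mu_Z}|^{-2}\bar\mu_Z\le(16/\pi^2)\bar\mu_Z$. For any noise with this limiting law that satisfies Assumption~\ref{A2}, and for any signal, Corollary~\ref{two} gives
\[
\cI_S(\lambda)\ge\frac{\pi^2}{32}\int_0^\lambda\mmse(\lambda')\,d\lambda' .
\]

\appendices
\section{Regularity of the Spectrum}
We prove \eqref{reg}. Write $\mu=\mu_Y$ and $\partial f(x,x')=\frac{f(x)-f(x')}{x-x'}$. Let $f$ be smooth and odd, with $f$ and $f'$ bounded. In terms of the singular values $\gamma_i$ of $\bY$, the map $\bY\mapsto f(\bY)$ has divergence \cite{CST}
\[
\sum_if'(\gamma_i)+\sum_{i<j}\big[\partial f(\gamma_i,\gamma_j)+\partial f(\gamma_i,-\gamma_j)\big]+(M-N)\sum_i\frac{f(\gamma_i)}{\gamma_i}.
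\]
Integration by parts in $\bZ$ bounds the absolute value of its expectation by $\big(J(\bZ)\,\bE\|f(\bY)\|_F^2\big)^{1/2}$. Dividing by $NM$ and passing to the limit gives
\begin{equation}
\Big|\alpha\iint\partial f\,d\bar\mu\,d\bar\mu+(1-\alpha)\int\frac{f(x)}x\,d\mu\Big|\le\alpha\sqrt C\,\|f\|_{L^2(\mu)}.\label{stein}
\end{equation}
For $f(x)=x/(x^2+\eta^2)$, the double integral equals $|\cG_{\bar\mu}(\ci\eta)|^2\ge0$, and $f^2\le f/x$. Letting $\eta\downarrow0$ yields $(1-\alpha)^2\int x^{-2}d\mu\le\alpha^2C$.

Inserting this in \eqref{stein} and using Cauchy--Schwarz, we get $|\iint\partial f\,d\bar\mu\,d\bar\mu|\le2\sqrt C\|f\|_{L^2(\bar\mu)}$ for odd $f$. The double integral vanishes for even $f$, so the bound holds for all smooth $f$. It says that $\bar\mu$ has free Fisher information at most $4C$. A compactly supported law with finite free Fisher information has a density, and that information equals $\frac{4\pi^2}3\int\bar\mu^3$ \cite[Ch.~8]{MS}. Since $4\int\bar\mu^3=\int\mu^3$, this proves \eqref{reg}.

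\section{Entropy of the Observation}
We prove \eqref{info}. For an invariant matrix with ordered singular values $\bm\gamma$, the Jacobian of the singular value decomposition gives the differential entropy
\[
h(\bY)=c_{N,M}+h(\bm\gamma)+\bE\ln\Delta(\bm\gamma),\qquad\Delta(\bm\gamma)=\prod_{i<j}|\gamma_i^2-\gamma_j^2|\prod_i\gamma_i^{M-N},
\]
where $c_{N,M}$ depends only on the dimensions. We claim that
\begin{equation}
h(\bY)=c_{N,M}+NM\chi(\mu_Y)+o(N^2).\label{h}
\end{equation}
Applying this also with $\lambda=0$ proves \eqref{info}, since $I(\bS;\bY)=h(\bY)-h(\bZ)$.

\textit{Upper bound.} The second moment bound gives $h(\bm\gamma)\le O(N)$. Replace each $\ln|\cdot|$ in $\ln\Delta$ by $\ln(|\cdot|+\eta)$, let $N\to\infty$, and then let $\eta\downarrow0$. This gives $\limsup\frac1{NM}\bE\ln\Delta\le\chi(\mu_Y)$.

\textit{Lower bound.} Let $Q$ be the quantile function of $\mu_Y$. By \eqref{reg} and H\"older's inequality, $Q(u)-Q(u')\ge c(u-u')^{3/2}$ for $u>u'$. Draw $\gamma_i'$ independently and uniformly from
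\[
\Big[Q\big(\tfrac{i-2/3}N\big),\,Q\big(\tfrac{i-1/3}N\big)\Big].
\]
Then $h(\bm\gamma')\ge-O(N\ln N)$, and the empirical law of $\bm\gamma'$ tends to $\mu_Y$. The bounds $|\gamma_i'-\gamma_j'|\ge c'(|i-j|/N)^{3/2}$ and $\gamma_i'\ge c'(i/N)^{3/2}$ make the logarithms in $\ln\Delta$ uniformly integrable. Hence $\frac1{NM}\bE\ln\Delta(\bm\gamma')\to\chi(\mu_Y)$, which is finite.

Write $\bY=\bU\bm\Gamma\bV^T$ with independent Haar factors and increasing singular values, and put $\bY'=\bU\bm\Gamma'\bV^T$. Both empirical laws converge to $\mu_Y$ together with their moments, so $\bE\|\bY-\bY'\|_F^2=o(N)$. The HWI inequality for Lebesgue measure \cite[Ch.~20]{Vil} gives
\[
h(\bY')\le h(\bY)+\big(J(\bY)\,\bE\|\bY-\bY'\|_F^2\big)^{1/2}.
\]
Since $J(\bY)\le J(\bZ)\le CN^3$, the last term is $o(N^2)$. This proves \eqref{h}.

\end{document}
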